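# The Optimal Error of Few-Message Shuffle Private Histograms over Large Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheu and Zhilyaev showed that two shuffled messages per user, one real and one fake, suffice for a private $d$-bin histogram whose counts have error $O(\log d)$, for constant $\varepsilon$ and $d\ge 1/\delta$. With a trusted curator, or with $d+1$ messages, the error need not depend on $d$ at all. We determine how much of this gap a few messages can close. Suppose the number of users satisfies $\ln^2 d\le n\le 1/\delta$, and let $\Lambda=\ln d/\ln(1/\delta)$. For fixed $\varepsilon\le 1$ and fixed $k\ge 2$, the optimal maximum error of a one-round protocol with $k$ messages per user is
$$(1\pm o(1))\,\frac{\ln d}{2k\ln\Lambda}\qquad\text{as }\Lambda\to\infty .$$
The formula stays correct up to constant factors while $k/\varepsilon\le\Lambda^{1/2-\Omega(1)}$. The lower bound allows messages of any length, correlation among a user's messages, and public randomness. In this regime, the two-message fake-user protocol with a retuned flipping probability has asymptotically four times the optimal error.

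## 1 Introduction

In the central model of differential privacy [DMNS06], the cost of releasing a histogram does not grow with the number of bins. A curator who suppresses small noisy counts can estimate all $d$ counts to within $O(\frac1\varepsilon\log\frac1\delta)$ [BNS16]. This matters when the values are URLs, queries or phrases, because $\log d$ is then the length of a record and can far exceed $\log(1/\delta)$. In the local model, where users trust nobody, the error is of order $\frac1\varepsilon\sqrt{n\log d}$ [BS15]. We measure error in counts throughout; dividing by $n$ gives the error in frequencies.

The shuffle model [BEM+17, CSU+19] replaces the curator with a service that only anonymizes messages. Balcer and Cheu [BC20] obtain error independent of $d$ in this model, but each of their users sends $d+1$ messages. Cheu and Zhilyaev [CZ22] need only two. Each user reports a noisy encoding of their own value and a noisy encoding for one fake user, and the maximum error is
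$$O\Big(\log d+\tfrac1\varepsilon\sqrt{\log d\,\log\tfrac1\delta}\Big).\tag{1}$$
Over a large domain the first term dominates. Their protocol can use more fake users, but this improves (1) by only a constant factor. These results lead to the following question.

> *How much of the $\log d$ term is forced by having few messages, and how much accuracy can each additional message buy?*

### 1.1 Our Contributions

We answer the question for large domains, down to the leading constant. Our asymptotic results assume
$$\varepsilon\le 1,\qquad \delta<1/100,\qquad \ln^2 d\le n\le 1/\delta, \tag{$\star$}$$
and measure the size of the domain by $\Lambda:=\ln d/\ln(1/\delta)$. Let $\mathrm{OPT}_k$ be the least maximum error that a one-round $(\varepsilon,\delta)$-shuffle private protocol with $k$ messages per user can guarantee with probability $9/10$.

**Theorem 1.1 (Informal).** *Assume $(\star)$.*

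*i. For every $k\ge1$, as $\varepsilon\Lambda/k\to\infty$,*
$$\mathrm{OPT}_k\ge(1-o(1))\,\frac{\ln d}{2k\ln(\varepsilon\Lambda/k)} .$$

*ii. For every integer $k\ge 2$, as $\varepsilon^2\Lambda/k^2\to\infty$,*
$$\mathrm{OPT}_k\le(1+o(1))\,\frac{\ln d}{2k\ln(\varepsilon^2\Lambda/k^2)} .$$
*The protocol uses private coins and $O(\log d)$-bit messages.*

*iii. For fixed $\varepsilon$, as $\Lambda\to\infty$, the two-message protocol of [CZ22] has error $(4\pm o(1))\cdot\mathrm{OPT}_2$ when it uses the smallest flipping probability that its privacy analysis allows.*

Parts *i* and *ii* agree up to a factor $1+o(1)$ when $k/\varepsilon=\Lambda^{o(1)}$. They agree up to a constant when $k/\varepsilon\le\Lambda^{1/2-c}$ for a constant $c>0$. In this range the optimal error is inversely proportional to the message complexity. Part *i* also shows that central accuracy $O(\frac1\varepsilon\log\frac1\delta)$ requires $k=\Omega(\varepsilon\Lambda)$.

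Part *iii* accounts for all the slack in (1) for two messages, fixed $\varepsilon$ and large $\Lambda$. Retuning the protocol saves a factor of order $\ln\Lambda$, and redesigning it saves a further factor of four. No other improvement to the leading term is possible.

The ratio $\Lambda$ need not grow with $n$. If $d=n^C$ and $\delta=1/n$ for a large constant $C$, then for fixed $\varepsilon$ and $k\ge2$ the optimal error is about $\frac{C}{2k\ln C}\ln n$. The central error is $O(\log n)$ regardless of $C$.

We also prove that selecting the top $t$ values has the same order of error, for every $t\le n/\ln d$ (Theorem 3.5). This includes finding a single most frequent value.

We do not determine the optimal error once $k/\varepsilon$ approaches or exceeds $\sqrt\Lambda$. In particular, we leave open whether the second term of (1) is necessary. The $o(1)$ terms vanish slowly, so we make no claim about constants at practical parameter sizes.

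**Techniques.** Earlier lower bounds for $k$-message protocols undo the shuffle by guessing which messages belong to one user. This costs about $k\ln n$ nats per user. We undo the shuffle only partially. If the users are divided into $r$ groups, revealing the group of every message costs $k\ln r$ nats per user, regardless of $n$.

We use this observation on two datasets. In the first, each value is held by a block of $s\approx\frac1\varepsilon\ln\frac1\delta$ users within one group. Group privacy limits what the full transcript reveals, and therefore limits what the $r$ separate group transcripts reveal in total. In the second dataset, all groups hold the *same* values. Each value now has $h=rs$ holders, too many for group privacy to apply. However, each group on its own is distributed exactly as before, so the information bound carries over. Recovering the values then requires roughly $kh\ln r\ge\ln d$. A concentration argument gives the exact constant at success probability $9/10$.

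The lower bound charges for every message, so a matching protocol can spend almost none on noise. Ours makes a vanishing fraction of the messages fake. It uses all messages to detect which values are present and one designated message per user to count them.

### 1.2 Related Work

The closest lower bounds are those of Chen, Ghazi, Kumar and Manurangsi [CGKM21] and of Beimel, Haitner, Nissim and Stemmer [BHNS20]. Chen et al. show that the randomizer of a $k$-message protocol is dominated by a fixed distribution, up to a factor $e^{\varepsilon}(en)^k$ and an additive $\delta$. They apply this to selection and parity learning. For histograms, a packing argument turns it into an error bound of $\Omega(\frac{\log d}{k\log n})$, which is only a constant when $d$ is polynomial in $n$. Beimel et al. bound mutual information to show that a value held by all users cannot be recovered with $k$ messages once $\log d$ exceeds $n^{O(k)}$. The idea of paying to undo the shuffle comes from these works and from the single-message reduction in [CSU+19].

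For a single message, Ghazi, Golowich, Kumar, Pagh and Velingker [GGK+21] prove an error bound of $\tilde\Omega(\min(n^{1/4},\sqrt d))$ and a sample complexity bound of $\Omega(\log d/\log\log d)$. Lower bounds obtained through pan-privacy [BCJM21, CU21] apply to any number of messages, including the protocol of [BC20], so they cannot force a dependence on $d$ here.

Luo, Wang and Yi [LWY22] achieve (1) with two messages of $O(\log d)$ bits. Our protocol borrows their hashed messages and their balls-into-bins privacy argument, which builds on [GGK+21]. Canonne and Gentle [CG24] state a shuffle bound consisting of only the second term of (1). The local bound from which they derive it has a further term linear in $\log d$. Theorem 1.1 shows that the second term alone is unattainable with a constant number of messages when $\varepsilon$ is fixed and $\Lambda$ is large.

| Source | Messages per user | Max error (90% confidence) |
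|---|---|---|
| [BC20] | $d+1$ | $O(\log\frac1\delta)$ |
| [CZ22], [LWY22] | $2$ | $O(\log d)$ |
| Theorem 4.3 | $k$ | at most $(1+o(1))\frac{\ln d}{2k\ln\Lambda}$ |
| via [CGKM21] | $k$ | $\Omega(\frac{\log d}{k\log n})$ |
| Theorem 3.4 | $k$ | at least $(1-o(1))\frac{\ln d}{2k\ln\Lambda}$ |

*Table 1: Shuffle private histograms under $(\star)$, for fixed $\varepsilon$, fixed $k\ge2$ and $\Lambda\to\infty$.*

## 2 Preliminaries

### 2.1 Differential Privacy

Distributions $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. An algorithm on $[d]^n$ is *$(\varepsilon,\delta)$-differentially private* if its output distributions are $(\varepsilon,\delta)$-close on any two inputs that differ in one entry. Post-processing preserves closeness. Iterating the definition gives group privacy.

**Fact 2.1.** *If consecutive members of $P_0,\dots,P_s$ are $(\varepsilon,\delta)$-close, then $P_0$ and $P_s$ are $(s\varepsilon,\,se^{s\varepsilon}\delta)$-close.*

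Entropy $H$ and mutual information $I$ are measured in nats. We use two standard inequalities.

**Fact 2.2.** *(a) If $X_1,\dots,X_N$ are independent, then $I(X_1,\dots,X_N;Y)\le\sum_i I(X_i;Y\mid X_{-i})$.*

*(b) If $Y_1,\dots,Y_N$ are independent given $X$, then $I(X;Y_1,\dots,Y_N)\le\sum_i I(X;Y_i)$.*

The next claim is a version of the familiar bound on the information that a private channel leaks. It is proved in Appendix A.

**Claim 2.3.** *Let $X$ be uniform on $[d]$ and let $Y$ be discrete. If the laws of $Y$ given the different values of $X$ are pairwise $(\varepsilon',\delta')$-close, then $I(X;Y)\le\varepsilon'+\ln2+2\delta'\ln d$.*

### 2.2 Shuffle Model

User $i$ applies a randomizer $\mathcal R_i$ to their value $x_i\in[d]$ and obtains finitely many messages, each a finite string. The analyzer receives all messages in random order. Equivalently, it receives their multiset, which we call the *transcript*. The users' private coins are independent, and all parties may read public randomness.

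As in [CZ22], a protocol is *$(\varepsilon,\delta)$-shuffle private* if its transcript is $(\varepsilon,\delta)$-differentially private for every value of the public randomness. It has *message complexity at most $k$* if each user sends at most $k$ messages in expectation, for every input and every value of the public randomness. Our lower bounds hold in this generality. Our protocol uses one common randomizer that always sends exactly $k$ messages.

### 2.3 Notation for Histograms and Top-$t$ Selection

Let $c_j$ be the number of users who hold $j$. A value is *present* if $c_j>0$ and *absent* otherwise. A protocol has *maximum error* $\alpha$ if, on every input, its output $\vec z$ satisfies $\max_j|z_j-c_j|\le\alpha$ with probability at least $9/10$.

Let $c_{[t]}$ be the $t$-th largest count. Following [CZ22], a set of $t$ values *$\alpha$-approximates the top $t$* if each of its members has count greater than $c_{[t]}-\alpha$.

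We abbreviate
$$\lambda:=\ln\frac1\delta,\qquad \Lambda:=\frac{\ln d}{\lambda},\qquad\Lambda_1:=\frac{\varepsilon\Lambda}{k},\qquad\Lambda_2:=\frac{\varepsilon^2\Lambda}{k^2}.$$
Since $\varepsilon\le1\le k$, we have $\Lambda_2\le\Lambda_1\le\Lambda$. Under $(\star)$, if $\Lambda\to\infty$ then $d,n,\lambda\to\infty$ and $\ln n\le\lambda=o(\ln d)$. In the theorems below, each $o(1)$ term tends to zero as the stated ratio grows, uniformly over all parameters that satisfy $(\star)$.

## 3 Our Lower Bound

Assume $d\ge n$. Choose positive integers $r,s$ such that $h:=rs$ satisfies $2\le h\le n$, and let $m:=\lfloor n/h\rfloor$. Arrange $mh$ users in a grid with $r$ rows and $m$ columns, with $s$ users in each cell. The remaining *spare* users hold fixed, distinct values.

Let $V_g$ be the multiset of messages sent by row $g$, where we count the spare users' messages as part of $V_1$. The transcript is $V=V_1\uplus\dots\uplus V_r$. We consider two ways to assign values.

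- In the **independent experiment**, each cell draws an independent uniform value from $[d]$, which all its users hold.
- In the **tied experiment**, we draw a uniform $A=(A_1,\dots,A_m)\in[d]^m$, and all $h$ users in column $i$ hold $A_i$.

For a protocol without public randomness, let $C_g$ be the mutual information between $V_g$ and the $m$ values in row $g$. These values are uniform on $[d]^m$ in both experiments, so *$C_g$ is the same in both*.

The proof rests on two claims. The first applies privacy to the independent experiment.

**Claim 3.1.** *If a protocol without public randomness is $(\varepsilon,\delta)$-shuffle private and has message complexity at most $k$, then $\sum_{g=1}^r C_g\le mB$, where*
$$B:=\Big(1+\frac1m\Big)kh\ln r+(1+\varepsilon)h+2he^{\varepsilon s}\delta\ln d .$$

The second applies accuracy to the tied experiment.

**Claim 3.2.** *Consider the tied experiment for a protocol without public randomness and with message complexity at most $k$. Suppose a function $L$ maps transcripts to sets of at most $n$ values, and $\Pr[A_1,\dots,A_m\in L(V)]\ge9/10$. Then*
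$$H(A\mid V)\le nk\ln2+3m\ln n+3\sqrt m\,\ln d .$$

Sections 3.1 and 3.2 contain the proofs. Together the claims give a bound for finite parameters, which does not need $(\star)$.

**Theorem 3.3.** *Let $d\ge n$, and let $r,s,h,m,B$ be as above. If an $(\varepsilon,\delta)$-shuffle private protocol has message complexity at most $k$ and maximum error less than $h/2$, then*
$$\Big(1-\frac3{\sqrt m}\Big)\ln d\le B+2kh+3\ln n .$$

*Proof.* Run the protocol in the tied experiment. When the error is less than $h/2$, the set $\{j:z_j>h/2\}$ contains every $A_i$ and no absent value, so it has at most $n$ elements. This happens with probability at least $9/10$.

By averaging, we can fix the public randomness without lowering this probability. Doing so preserves privacy and message complexity. For each transcript, we then choose the set of at most $n$ values that is most likely to contain $A_1,\dots,A_m$. This gives a function $L$ as in Claim 3.2.

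Given $A$, the multisets $V_1,\dots,V_r$ are independent. Data processing, Fact 2.2(b) and Claim 3.1 give
$$I(A;V)\le I(A;V_1,\dots,V_r)\le\sum_g C_g\le mB .$$
Therefore
$$m\ln d=I(A;V)+H(A\mid V)\le mB+nk\ln 2+3m\ln n+3\sqrt m\,\ln d .$$
Divide by $m$ and use $n/m\le 2h$. ∎

Choosing $r$ and $s$ gives Part *i* of Theorem 1.1.

**Theorem 3.4.** *Assume $(\star)$ and let $k\ge1$. As $\Lambda_1\to\infty$, every $(\varepsilon,\delta)$-shuffle private protocol with message complexity at most $k$ has maximum error at least*
$$(1-o(1))\,\frac{\ln d}{2k\ln\Lambda_1}.$$

*Proof.* Fix a constant $\theta\in(0,1)$ and set
$$s:=\Big\lfloor\frac{\lambda}{4\varepsilon}\Big\rfloor,\qquad r:=\Big\lfloor\frac{\theta\ln d}{sk\ln\Lambda_1}\Big\rfloor .\tag{2}$$
Then $r=(4\theta+o(1))\Lambda_1/\ln\Lambda_1$. Hence $r\to\infty$, eventually $r\le\Lambda_1$, and
$$h=(\theta-o(1))\frac{\ln d}{k\ln\Lambda_1}.$$
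In particular $kh=o(\ln d)$. Eventually $h\le\ln d\le\sqrt n\le\delta^{-1/2}$. It follows that $m\to\infty$ and
$$he^{\varepsilon s}\delta\le\delta^{-1/2}\cdot\delta^{-1/4}\cdot\delta=\delta^{1/4}\to0 .$$
Substituting into the definition of $B$,
$$B\le(\theta+o(1))\ln d.\tag{3}$$
If the maximum error were less than $h/2$, Theorem 3.3 would give $1-o(1)\le\theta+o(1)$, which is false for large $\Lambda_1$. So the error is at least $h/2$. The theorem follows because $\theta$ can be arbitrarily close to $1$. ∎

### 3.1 The Information in the Rows

*Proof of Claim 3.1.* Work in the independent experiment, and let $X\in[d]^{r\times m}$ be the matrix of cell values.

Fix the values of all cells except one. Changing the value of that cell changes the data of $s$ users. By Fact 2.1, the resulting laws of $V$ are pairwise $(\varepsilon s,se^{\varepsilon s}\delta)$-close. Apply Claim 2.3 to each of the $rm$ cells and sum using Fact 2.2(a):
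$$I(X;V)\le rm\big(\varepsilon s+\ln2+2se^{\varepsilon s}\delta\ln d\big)\le m\big((1+\varepsilon)h+2he^{\varepsilon s}\delta\ln d\big).\tag{4}$$

Given $V$, the tuple $(V_1,\dots,V_r)$ is determined by assigning each message to a row. There are at most $r^{|V|}$ assignments, so
$$H(V_1,\dots,V_r\mid V)\le\mathbb E|V|\cdot\ln r\le nk\ln r\le(m+1)kh\ln r.\tag{5}$$

Different rows have independent values and independent coins. Also, $V$ is a function of $(V_1,\dots,V_r)$. Therefore
$$\sum_g C_g=I(X;V_1,\dots,V_r)=I(X;V)+I(X;V_1,\dots,V_r\mid V).$$
The last term is at most $H(V_1,\dots,V_r\mid V)$, so adding (4) and (5) proves the claim. ∎

### 3.2 The Information Needed for Accuracy

Fano's inequality would prove Claim 3.2 with an extra term $\frac1{10}m\ln d$, which would cost a constant factor in Theorem 3.4. We avoid this loss by showing that resampling a few columns usually turns a failed execution into a successful one. This is the blowing-up method of Ahlswede, Gács and Körner [AGK76]. Messages have unbounded length, so we draw the replacement columns from a small independent pool to keep them cheap to describe.

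**Step One: a pool of executions.** For $i\in[m]$, let $\omega_i$ consist of $A_i$ and the messages of column $i$. Let $\omega_0$ consist of the spare users' messages. These $N:=m+1$ variables are independent, and $N\le n$ because $h\ge2$. Let $f(\omega_0,\dots,\omega_m)$ be the indicator of the event $A_1,\dots,A_m\in L(V)$. Then $\mathbb Ef\ge0.9$, so $\operatorname{Var}f\le0.09$.

For each $i$, take independent copies $\omega_i^1,\dots,\omega_i^N$, where $\omega^1_i=\omega_i$ is the real one. Each $\sigma\in[N]^{\{0,\dots,m\}}$ selects an execution $\omega^\sigma=(\omega_i^{\sigma_i})_i$. Let $G:=\{\sigma:f(\omega^\sigma)=1\}$, and let $\gamma:=|G|/N^N$ be its density. Then $\mathbb E\gamma\ge0.9$.

Write the Hoeffding decomposition $f=\sum_Z f_Z$. Here $Z$ ranges over subsets of $\{0,\dots,m\}$, and $f_Z$ depends only on the coordinates in $Z$ and has mean zero in each of them. We have
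$$\gamma=\sum_Z N^{-|Z|}\sum_{\sigma\in[N]^Z}f_Z\big((\omega_i^{\sigma_i})_{i\in Z}\big).$$
Any two distinct summands are orthogonal, because some variable $\omega_i^a$ occurs in exactly one of them. Hence
$$\operatorname{Var}\gamma=\sum_{Z\ne\emptyset}N^{-|Z|}\,\mathbb Ef_Z^2\le\frac{0.09}N .$$
By Chebyshev's inequality, $\Pr[\gamma<1/2]\le1/N$.

**Step Two: the real execution is close to a successful one.** Let $D(\sigma)$ be the Hamming distance from $\sigma$ to $G$, with $D(\sigma):=N$ if $G$ is empty. Fix a pool with $\gamma\ge1/2$, and let $\bar D$ be the average of $D(\sigma)$ over uniform $\sigma$. McDiarmid's inequality gives
$$\tfrac12\le\Pr_\sigma[D(\sigma)=0]\le\exp(-2\bar D^2/N),$$
so $\bar D\le\sqrt N$. Averaging over the pool as well,
$$\mathbb E\,D(\sigma)\le\sqrt N+N\cdot\tfrac1N\le3\sqrt m .$$
The copies of each coordinate are exchangeable, so the expectation of $D(\sigma)$ over the pool is the same for every fixed $\sigma$. In particular, $\mathbb E\,D(1,\dots,1)\le3\sqrt m$.

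**Step Three: describing $A$.** Let $\sigma^*$ be a point of $G$ nearest to $(1,\dots,1)$, or $(2,\dots,2)$ if $G$ is empty. Let $J:=\{i:\sigma^*_i\ne1\}$, so that $\mathbb E|J|\le3\sqrt m$. Let $V'\subseteq V$ consist of the real messages from coordinates outside $J$. Let $U$ be the collection of all copies with superscript at least $2$.

The triple $(U,\sigma^*,V')$ determines the transcript of $\omega^{\sigma^*}$. Applying $L$ to that transcript gives at most $n$ values, among which is $A_i$ for every $i\in[m]\setminus J$. So the triple leaves at most $n^m d^{|J|}$ possibilities for $A$. Since $U$ is independent of $(A,V)$,
$$\begin{aligned}H(A\mid V)&=H(A\mid V,U)\\&\le H(\sigma^*)+H(V'\mid V)+H(A\mid U,\sigma^*,V')\\&\le N\ln N+\mathbb E|V|\cdot\ln2+m\ln n+\mathbb E|J|\cdot\ln d .\end{aligned}$$
Finally, $N\ln N\le2m\ln n$ and $\mathbb E|V|\le nk$. This proves Claim 3.2. ∎

### 3.3 Approximating the Top $t$

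In the tied experiment, nearly every user holds a frequent value. Claim 3.1 is also useful when only a few values are frequent.

**Theorem 3.5.** *Assume $(\star)$, $k\ge1$ and $1\le t\le n/\ln d$. Suppose an $(\varepsilon,\delta)$-shuffle private protocol has message complexity at most $k$ and, on every input, $\alpha$-approximates the top $t$ with probability at least $9/10$. Then, as $\Lambda_1\to\infty$,*
$$\alpha\ge\Big(\frac9{10}-o(1)\Big)\frac{\ln d}{k\ln\Lambda_1}.$$

*Proof.* Fix $\theta\in(0,9/10)$ and choose $r,s$ as in (2). Since $h\le\ln d$, we have $t\le m$. Suppose for contradiction that $\alpha\le h-s$.

Pick a uniformly random set $Q$ of $t$ columns. Give each column of $Q$ one uniform value shared by all its cells, and write $A_Q$ for these $t$ values. Give every other cell its own uniform value.

Except with probability $n^2/d=o(1)$, all the drawn values and spare values are distinct. In that case the values in $A_Q$ have count $h$, and all others have count at most $s$. The only valid output is then the set of values in $A_Q$. Fix the public randomness so that the protocol outputs this set with probability at least $9/10-o(1)$. Conditioning on whether it does, as in Fano's inequality,
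$$H(A_Q\mid V,Q)\le\ln2+t\ln t+\big(\tfrac1{10}+o(1)\big)t\ln d .$$
Since $\ln t\le\ln n=o(\ln d)$, we get $I(A_Q;V\mid Q)\ge(\frac9{10}-o(1))\,t\ln d$.

On the other hand, the vector $X_g$ of values in row $g$ is uniform on $[d]^m$, and $(X_g,V_g)$ is independent of $Q$. Each column lies in $Q$ with probability $t/m$. Shearer's inequality gives $H(A_Q\mid V_g,Q)\ge\frac tmH(X_g\mid V_g)$, and so $I(A_Q;V_g\mid Q)\le\frac tmC_g$. The rows are independent given $(Q,A_Q)$. By Fact 2.2(b), Claim 3.1 and (3),
$$I(A_Q;V\mid Q)\le\frac tm\sum_gC_g\le(\theta+o(1))\,t\ln d .$$
This is a contradiction for large $\Lambda_1$. Hence $\alpha>h-s=(1-o(1))h$, and $\theta$ can be arbitrarily close to $9/10$. ∎

Conversely, the $t$ largest entries of a histogram with maximum error $\alpha$ form a $(2\alpha+1)$-approximation. So the protocol in the next section matches Theorem 3.5 to within a factor $10/9+o(1)$ when $k\ge2$ and $k/\varepsilon=\Lambda^{o(1)}$.

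## 4 A Matching Protocol

The protocol $\mathcal P_{\rm rep}=(\mathcal R_{\rm rep},\mathcal A_{\rm rep})$ sends $k\ge2$ messages per user. It has three further parameters: a power of two $b\ge2$, a probability $\rho\in(0,1/4]$ and an integer threshold $\tau$. In this section we write
$$\mu:=\frac{nk}b,\qquad\mu':=\frac nb\Big(1+\frac{\rho(k-1)}2\Big),\qquad h:=\Big\lceil\frac{\tau}{(1-2\rho)k}\Big\rceil .$$

Identify $[d]$ with a subset of the smallest field $\mathbb F$ of characteristic two that has at least $\max(d,b)$ elements. For $u\in\mathbb F$, let $\phi_u(j)$ be the first $\log_2b$ coordinates of the product $uj$ in a fixed basis over $\mathbb F_2$. If $j\ne j'$ and $u$ is uniform, then $u(j-j')$ is uniform, so $\Pr[\phi_u(j)=\phi_u(j')]=1/b$.

A message is a triple $(a,u,y)$ in $\mathcal Y:=\{0,1\}\times\mathbb F\times\{0,1\}^{\log_2b}$. We call $a$ its *tag*, and we say that it *supports* $j$ if $y=\phi_u(j)$.

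> **Algorithm 1: the randomizer $\mathcal R_{\rm rep}$**
>
> Input: $x\in[d]$. Every $u$ below is a fresh uniform element of $\mathbb F$.
> 1. Send the real message $(1,u,\phi_u(x))$.
> 2. Repeat $k-1$ times, independently:
>    - with probability $\rho$, send a *fake* message drawn uniformly from $\mathcal Y$;
>    - otherwise, send the real message $(0,u,\phi_u(x))$.

> **Algorithm 2: the analyzer $\mathcal A_{\rm rep}$**
>
> For each $j\in[d]$:
> 1. Let $S_j$ be the number of messages that support $j$. Let $T_j$ be the number of those with tag $1$.
> 2. If $S_j<\tau$, output $z_j=h/2$.
> 3. Otherwise, output $z_j=(T_j-\mu')/(1-1/b)$.

The tags are needed because fake messages displace real ones at random. This adds variance of order $\rho kc_j$ to $S_j$, which is too much for a popular value. The first message is never displaced, so $T_j$ does not have this problem.

The analysis again rests on two claims, one for accuracy and one for privacy.

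**Claim 4.1.** *If $\rho\mu\ge100k^2\ln n$ and $\tau\ge\mu$, then on every input*
$$\Pr\Big[\max_j|z_j-c_j|>h/2\Big]\le d\Big(\frac{e\mu}\tau\Big)^\tau+\frac3n .$$

**Claim 4.2.** *If $\varepsilon\le1$, $\delta<1$ and $\rho\mu\ge384\,(k/\varepsilon)^2\ln(12k/\delta)$, then $\mathcal P_{\rm rep}$ is $(\varepsilon,\delta)$-shuffle private.*

They imply Part *ii* of Theorem 1.1.

**Theorem 4.3.** *Assume $(\star)$ and let $k\ge2$ be an integer. As $\Lambda_2\to\infty$, the parameters can be chosen so that $\mathcal P_{\rm rep}$ has the following properties.*

*a. Each user sends exactly $k$ messages, each of $(1+o(1))\log_2d$ bits.*

*b. The protocol is $(\varepsilon,\delta)$-shuffle private.*

*c. On every input, with probability $1-o(1)$,*
$$\max_j|z_j-c_j|\le(1+o(1))\,\frac{\ln d}{2k\ln\Lambda_2}.$$

*Proof.* Fix a constant $\eta>0$ and set
$$\rho:=\frac1{\ln\Lambda_2},\qquad\mu_0:=\frac{1152\,k^2\lambda}{\rho\,\varepsilon^2}=1152\,\frac{\ln\Lambda_2}{\Lambda_2}\ln d,\qquad\tau:=\Big\lceil\frac{(1+\eta)\ln d}{\ln\Lambda_2}\Big\rceil .$$
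Let $b$ be the largest power of two with $nk/b\ge\mu_0$. Since $\mu_0=o(\ln d)$ and $n\ge\ln^2d$, we have $b\ge2$ and $\mu_0\le\mu<2\mu_0$. Also $k\le\sqrt\Lambda\le n$, so $b\le n^2=d^{o(1)}$. This gives Part *a*.

Both $12$ and $k$ are at most $1/\delta$, so $\ln(12k/\delta)\le3\lambda$. Claim 4.2 now gives Part *b*.

For Part *c*, note that $\rho\mu\ge1152k^2\ln n$ and
$$\frac{\tau}{e\mu}\ge\frac{\Lambda_2}{2304\,e\ln^2\Lambda_2}=\Lambda_2^{1-o(1)} .$$
Claim 4.1 applies, with failure probability at most $d^{-\eta+o(1)}+3/n=o(1)$. We have $\rho\to0$ and $\tau/k\ge\mu/k\to\infty$, so
$$h=(1+\eta+o(1))\frac{\ln d}{k\ln\Lambda_2}.$$
Letting $\eta$ tend to zero slowly enough completes the proof. ∎

### 4.1 Accuracy of $\mathcal P_{\rm rep}$

*Proof of Claim 4.1.* All $nk$ messages are independent. A fake message supports $j$ with probability $1/b$, and so does a real message from a user who does not hold $j$. We bound the probabilities of three kinds of bad event.

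*An absent value reaches the threshold.* If $c_j=0$, then $S_j\sim\mathrm{Bin}(nk,1/b)$. Hence
$$\Pr[S_j\ge\tau]\le\binom{nk}{\tau}b^{-\tau}\le\Big(\frac{e\mu}\tau\Big)^\tau .\tag{6}$$

*A value with $c_j\ge h$ misses the threshold.* Choose $h$ of its holders. The number of fakes among their $kh$ messages is stochastically dominated by $\mathrm{Bin}(kh,\rho)$. Since $kh\ge\tau\ge\mu$, a Chernoff bound shows that this number exceeds $2\rho kh$ with probability at most $e^{-\rho\mu/3}\le n^{-2}$. Otherwise, $S_j\ge(1-2\rho)kh\ge\tau$.

*A present value is counted badly.* The first message of every holder of $j$ contributes to $T_j$. The remainder $T_j-c_j$ is a sum of independent Bernoulli variables with mean
$$\frac{n-c_j}b+\frac{\rho n(k-1)}{2b}=\mu'-\frac{c_j}b\le\mu .$$
By Bernstein's inequality,
$$\Pr\Big[|T_j-\mathbb ET_j|>\frac{\mu}{4k}\Big]\le2\exp\Big(-\frac{\mu}{48k^2}\Big)\le\frac2{n^2}.$$
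Outside this event,
$$\Big|\frac{T_j-\mu'}{1-1/b}-c_j\Big|=\frac{|T_j-\mathbb ET_j|}{1-1/b}\le\frac\mu{2k}\le\frac h2 .$$

There are at most $d$ absent values and at most $n$ present ones, so a union bound gives the stated failure probability. Suppose no bad event occurs. If $S_j<\tau$, then $0\le c_j<h$, and the output $h/2$ is within $h/2$ of $c_j$. If $S_j\ge\tau$, then $j$ is present and the last display applies. ∎

### 4.2 Privacy of $\mathcal P_{\rm rep}$

The fake messages hide one real message at a time. The following claim is the balls-into-bins bound of [LWY22, Theorem 3.1], with a different constant. Appendix A gives a proof for completeness.

**Claim 4.4.** *Let $\varepsilon_0,\delta_0\in(0,1]$, and let $Y,Y'\subseteq\mathcal Y$ both have density $p$. Let $P_Y$ be the law of the multiset formed by one uniform element of $Y$ and $F$ uniform elements of $\mathcal Y$, all independent. If $Fp\ge48\,\varepsilon_0^{-2}\ln(2/\delta_0)$, then $P_Y$ and $P_{Y'}$ are $(\varepsilon_0,\delta_0)$-close.*

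*Proof of Claim 4.2.* The choice of which messages are fake is independent of the data. Their number $F$ is binomial with mean $\rho n(k-1)\ge\rho nk/2$. By a Chernoff bound,
$$\Pr[F<\rho nk/4]\le e^{-\rho nk/16}\le e^{-\rho\mu/16}\le\delta/2 .$$
Condition on a choice of fake positions with $F\ge\rho nk/4$.

A real message with tag $a$ and value $x$ is uniform on the set of messages that have tag $a$ and support $x$. This set has density $p=1/(2b)$. With $\varepsilon_0:=\varepsilon/k$ and $\delta_0:=\delta/(6k)$,
$$Fp\ge\rho\mu/8\ge48\,\varepsilon_0^{-2}\ln(2/\delta_0).$$

To change one user's value, we change that user's real messages one at a time. At each of the at most $k$ steps, the transcript is obtained from the multiset in Claim 4.4 by adding the other real messages, which are independent of it. So consecutive transcripts are $(\varepsilon_0,\delta_0)$-close. By Fact 2.1, the first and last are $(\varepsilon,ke^\varepsilon\delta_0)$-close, and $ke^\varepsilon\delta_0\le\delta/2$. Averaging over the fake positions adds at most $\delta/2$. ∎

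### 4.3 Comparison with $\mathcal P_{\rm flip}$

In the two-message protocol $\mathcal P_{\rm flip}$ of [CZ22], each user sends the one-hot encoding of their value and the all-zero string, with every bit flipped independently with probability $q$. If $W_j$ messages have a $1$ in position $j$, the estimated count is $z_j=(W_j-2nq)/(1-2q)$. Cheu and Zhilyaev prove $(\varepsilon,\delta)$-shuffle privacy whenever $\delta<1/100$, $q<1/2$ and
$$q(1-q)\ge\frac{33}{5n}\Big(\frac{e^\varepsilon+1}{e^\varepsilon-1}\Big)^2\ln\frac4\delta .\tag{7}$$
To obtain (1), they also require $q\ge\ln(20d)/(2n)$. Dropping this second requirement improves the error over large domains.

**Claim 4.5.** *Assume $(\star)$, fix $\varepsilon$, and let $q$ be the smallest solution of (7). As $\Lambda\to\infty$, on every input and with probability $1-o(1)$, the output of $\mathcal P_{\rm flip}$ satisfies*
$$\max_j|z_j-c_j|=(1\pm o(1))\frac{\ln d}{\ln\Lambda}.$$

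*Proof.* Let $\nu:=2nq$ and $\ell:=\ln d/\ln\Lambda$. Then $q=o(1)$, $\nu=\Theta(\lambda)=o(\ell)$ and $\ell/\nu=\Lambda^{1-o(1)}$.

Write $W_j=c_j+X_j-X_j'$, where $X_j\sim\mathrm{Bin}(2n-c_j,q)$ and $X'_j\sim\mathrm{Bin}(c_j,q)$ count the two kinds of flip. Then
$$z_j-c_j=\frac{X_j-X_j'-(\nu-2qc_j)}{1-2q},\qquad 0\le\nu-2qc_j\le\nu .$$

Fix $\eta\in(0,1)$. As in (6), each of $X_j,X'_j$ exceeds $(1+\eta)\ell$ with probability at most $d^{-1-\eta+o(1)}$. A union bound gives the upper estimate.

For the lower estimate, let $a:=\lfloor(1-\eta)\ell\rfloor$. An absent value has $X'_j=0$ and
$$\Pr[X_j\ge a]\ge\binom{2n}{a}q^a(1-q)^{2n}\ge\Big(\frac\nu a\Big)^ae^{-2\nu}\ge d^{-1+\eta-o(1)} .$$
These events are independent across the at least $d-n$ absent values, so one of them occurs with probability $1-o(1)$. ∎

For fixed $\varepsilon$, Theorems 3.4 and 4.3 give $\mathrm{OPT}_2=(1\pm o(1))\frac{\ln d}{4\ln\Lambda}$. Together with Claim 4.5, this proves Part *iii* of Theorem 1.1. The factor of four is the product of two factors of two. One comes from making nearly all messages real, where $\mathcal P_{\rm flip}$ makes half of them real. The other comes from reporting $h/2$ for undetected values, which biases their estimates in order to minimize the maximum error.

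## A Technical Claims

*Proof of Claim 2.3.* Let $P_x$ be the law of $Y$ given $X=x$, and let $\bar P$ be the average of these laws. Averaging the closeness inequalities gives $P_x(E)\le e^{\varepsilon'}\bar P(E)+\delta'$ for every event $E$.

Apply this to $E_x:=\{y:P_x(y)>2e^{\varepsilon'}\bar P(y)\}$. We obtain $P_x(E_x)\le\frac12P_x(E_x)+\delta'$, so $P_x(E_x)\le2\delta'$. The ratio $P_x/\bar P$ is at most $2e^{\varepsilon'}$ outside $E_x$ and at most $d$ everywhere. Therefore
$$\sum_yP_x(y)\ln\frac{P_x(y)}{\bar P(y)}\le\varepsilon'+\ln2+2\delta'\ln d .$$
The mutual information is the average of the left side over $x$. ∎

*Proof of Claim 4.4.* Let $P_0$ be the law of a multiset of $F+1$ independent uniform elements of $\mathcal Y$. Let $N_Y(v)$ be the number of elements of $v$ that lie in $Y$, counted with multiplicity. Averaging over the position of the special element gives
$$P_Y(v)=P_0(v)\cdot\frac{N_Y(v)}{(F+1)p}.$$
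By symmetry between $Y$ and $Y'$, it suffices to show that $N_Y\le e^{\varepsilon_0}N_{Y'}$ with probability at least $1-\delta_0$ under $P_Y$.

Let $\nu:=Fp$. Under $P_Y$ we have $N_Y=1+K$ and $N_{Y'}\ge K'$, where $K$ and $K'$ are possibly dependent $\mathrm{Bin}(F,p)$ variables. By Chernoff bounds, each of the events $K>(1+\varepsilon_0/4)\nu$ and $K'<(1-\varepsilon_0/4)\nu$ has probability at most $e^{-\varepsilon_0^2\nu/48}\le\delta_0/2$. Suppose neither occurs. Since $1\le\varepsilon_0\nu/4$,
$$\frac{N_Y}{N_{Y'}}\le\frac{1+\varepsilon_0/2}{1-\varepsilon_0/4}\le1+\varepsilon_0\le e^{\varepsilon_0}.\qquad∎$$
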